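# Partial AUC without Surrogate Bias: An Exact Convex Instance-wise Formulation and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-way and two-way partial AUC (OPAUC and TPAUC) are usually optimized through a pairwise surrogate loss on the hardest instances. Recent work has removed the bias incurred in optimizing this surrogate. We show that the surrogate is itself biased. For every standard loss, and whenever the optimal ROC curve is strictly concave and enters the region of interest, no surrogate minimizer maximizes partial AUC. We then remove this bias. Our main theorem is an instance-wise minimax formula, convex in the scores and with three auxiliary scalars, for the true (0–1) partial area under the ROC convex hull. It holds for every distribution and every model with a monotone output layer. Hence excess objective value bounds excess partial AUC loss with constant one, even for misspecified models. For linear, kernel, dictionary and wide network models, we give a one-pass algorithm with a global guarantee at rate $\tilde O(\min\{\alpha n_+,\beta n_-\}^{-1/2})$, and we prove a matching lower bound. The formulation also extends to average precision.

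## 1 Introduction

The Area Under the ROC Curve (AUC) measures how well a scorer ranks positive instances above negative ones. It does not depend on the class ratio, which makes it a natural target for imbalanced learning. Ying, Wen and Lyu [7] made stochastic AUC optimization practical by rewriting its pairwise square-loss surrogate as a minimax problem over single instances.

Many applications, however, use only part of the ROC curve. OPAUC restricts the False Positive Rate (FPR), and TPAUC also restricts the True Positive Rate (TPR). The standard approach to these partial AUCs (PAUCs) applies a pairwise surrogate to the top-ranked negatives and bottom-ranked positives [3–6]. Shao et al. [1] gave an instance-wise, asymptotically unbiased reformulation of this objective, and Jiang et al. [2] removed the remaining smoothing error. In these works, "unbiased" means faithful to the *surrogate*. They do not show that solving the resulting problem maximizes PAUC. This leads to the following question:

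> ***Is there a convex, instance-wise objective that is unbiased for the true partial AUC?***

We show that there is. For the full AUC, our result is the identity

$$1-\overline{\mathrm{AUC}}(f)=\min_{\psi\ \text{nondecreasing}}\ \max_{|t|\le1}\Big\{\mathbb E_P[t-\psi(f)]_++\mathbb E_N[\psi(f)-t]_+-\tfrac12t^2\Big\}.$$

Here $P,N$ are the class distributions, and the bar denotes the area under the ROC convex hull. PAUC needs two more scalars. Tab. 1 gives a comparison with earlier work.

**Table 1.** Comparison of PAUC methods. The rates concern different guarantees and model classes.

| | SOPA [5] | PAUCI [1, 2] | This paper |
|---|---|---|---|
| Quantity represented | top-$k$ surrogate | top-$k$ surrogate | true PAUC |
| Its optimizers maximize PAUC | no | no | yes |
| Instance-wise | no | yes | yes |
| Guarantee | stationarity | stationarity | global |
| Models covered by the guarantee | smooth | smooth | Asm. 1 |
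| Rate (OPAUC / TPAUC) | $\epsilon^{-4}$ / $\epsilon^{-6}$ | $\epsilon^{-3}$ | $\tilde O(\epsilon^{-2})$ |

Our contributions are as follows.

- We prove that top-$k$ surrogates are inconsistent for PAUC, already for two Gaussian classes (Thm. 1).
- We give an exact convex instance-wise formula for OPAUC and TPAUC (Thm. 2). It yields a linear regret bound, which no fixed instance-wise loss can have. We extend it to other ranking metrics (Thm. 3).
- We give a one-pass algorithm and a generalization bound for the true PAUC. Their dependence on the sample sizes, the model complexity, $\alpha$ and $\beta$ is optimal up to logarithms (Thms. 4–6).

Related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** Let $P$ and $N$ be the positive and negative distributions on $\mathcal X$. Fix $\alpha,\beta\in(0,1]$ and put $\omega=\alpha\beta/(\alpha+\beta)$. A *rule* is a measurable $h:\mathcal X\to[0,1]$. Its normalized error rates are

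$$u(h)=\mathbb E_N[h]/\beta,\qquad v(h)=\mathbb E_P[1-h]/\alpha .$$

The *threshold rules* of a scorer $f:\mathcal X\to\mathbb R$ are $\mathbb I_{f>s}$ and $\mathbb I_{f\ge s}$, for $s\in[-\infty,\infty]$. We write $C,c$ for positive absolute constants in theorem statements.

**OPAUC and TPAUC.** Ties are broken at random, so the curve $\mathrm{ROC}_f$ is traced by the rules $\mathbb I_{f>s}+q\,\mathbb I_{f=s}$ with $q\in[0,1]$. Define

$$\mathrm{PAUC}(f)=\frac1{\alpha\beta}\int_0^\beta[\mathrm{ROC}_f(\tau)-(1-\alpha)]_+\,d\tau .$$

This is the normalized TPAUC over $\mathrm{FPR}\le\beta$ and $\mathrm{TPR}\ge1-\alpha$. OPAUC is the case $\alpha=1$, and AUC is $\alpha=\beta=1$. Equivalently, $\mathrm{PAUC}(f)$ is the area of the set of points of $[0,1]^2$ that are coordinatewise at least some point $(u,v)$ of the curve.

**ROC convex hull.** Let $Z_f$ be the convex hull of the points $(u(h),v(h))$ over the threshold rules of $f$. Replacing the curve by $Z_f$ in the last description defines $\overline{\mathrm{PAUC}}(f)\ge\mathrm{PAUC}(f)$. This is the performance of $f$ after isotonic calibration [8, 9], and Thm. 5 accounts for doing that step on data. By the Neyman–Pearson lemma, both areas have the same maximum $\mathrm{PAUC}^*$. It is attained by the scorer $dP/d(P+N)$, whose curve we denote $\mathrm{ROC}^*$.

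**Top-$k$ surrogates.** Let $X^+$ be a score drawn from the lowest $\alpha$-fraction of the law of $f$ under $P$. Let $X^-$ be an independent score from the highest $\beta$-fraction under $N$. Atoms are split as needed. The objective that [1–5] minimize or approximate is

$$\mathcal R_\ell(f)=\mathbb E\,\ell(X^+-X^-).$$

## 3 Problem Formulation

We first show why $\mathcal R_\ell$ must be replaced, and then derive the replacement. The proofs are in Appendix B.

### 3.1 The Bias of Top-$k$ Surrogates

As in [1], we minimize $\mathcal R_\ell$ over scorers with values in $[0,1]$. We place no other restriction on the model.

**Theorem 1.** *Let $\beta<1$, and let $\ell\in C^1[-1,1]$ be nonincreasing with $\ell'<0$ on $[-1,0)$.*

*(a) (**Generic Bias.**) If $\mathrm{ROC}^*$ is strictly concave and $\mathrm{PAUC}^*>0$, then no scorer with $\overline{\mathrm{PAUC}}(f)=\mathrm{PAUC}^*$ minimizes $\mathcal R_\ell$.*

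*(b) (**Collapse.**) If $\ell$ is convex, there are three-point problems with $\mathrm{PAUC}^*$ arbitrarily close to $1/2$ on which every minimizer of $\mathcal R_\ell$ is constant. Its PAUC is $[\alpha+\beta-1]_+^2/(2\alpha\beta)$.*

Part (a) covers the square, hinge, logistic and sigmoid losses. It applies to two Gaussians with distinct means and a common covariance. For the two settings used in [1], the constant scorer in (b) has PAUC $0.15$ (for $\alpha=1,\beta=0.3$) and $0$ (for $\alpha=\beta=0.5$).

### 3.2 Optimizing the OPAUC and TPAUC

**Step 1: Rotating the ROC Plane.** We index operating points by their *balance* $t=v-u$, and define the error profile

$$e_f(t)=\min\{u+v:(u,v)\in Z_f,\ v-u=t\},\qquad -1/\beta\le t\le1/\alpha .$$

The two rate constraints then become the choice of a window $[a,b]$. Put

$$\Omega=\{(a,b):-1\le a\le b\le1\},\qquad I_f(a,b)=\frac12\int_a^be_f(t)\,dt-\frac{a^2+b^2}4 .$$

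**Lemma 1.** *The profile $e_f$ is convex and $1$-Lipschitz. Moreover,*

$$\overline{\mathrm{PAUC}}(f)=\frac12\int_{-1}^1[2-|t|-e_f(t)]_+\,dt, \tag{1}$$

$$1-\overline{\mathrm{PAUC}}(f)=\min_{(a,b)\in\Omega}\Big\{\frac{(1+a)^2}2+\frac{(1-b)^2}2+I_f(a,b)\Big\}. \tag{2}$$

**Step 2: Instance-wise Reformulation.** For a bounded scorer $g$, define

$$\Pi_g(t)=\frac1\alpha\mathbb E_P[t-g]_++\frac1\beta\mathbb E_N[g-t]_+ .$$

The next lemma is the central step. It expresses an integral of 0–1 errors as a worst case of these convex losses.

**Lemma 2.** *Let $(a,b)\in\Omega$.*

*(a) Every bounded $g$ satisfies $\max_{t\in[a,b]}\{\Pi_g(t)-t^2/2\}\ge I_g(a,b)$.*

*(b) For every $f$ and integer $k\ge1$, there is a nondecreasing $\psi:\mathbb R\to[a,b]$ with at most $3k$ jumps such that*

$$\max_{t\in[a,b]}\{\Pi_{\psi\circ f}(t)-t^2/2\}\le I_f(a,b)+\frac1{2k^2}.$$

**Step 3: The Convex Minimax Problem.** For $\lambda\in[0,1]$, let

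$$t_\lambda=(1-\lambda)a+\lambda b,\qquad Q_\lambda(a,b)=\frac{(1+a)^2+(1-b)^2-t_\lambda^2}2 .$$

Our objective is

$$V(g,a,b)=\max_{\lambda\in[0,1]}\Big\{\frac1\alpha\mathbb E_P[t_\lambda-g]_++\frac1\beta\mathbb E_N[g-t_\lambda]_++Q_\lambda(a,b)\Big\}, \tag{3}$$

and we write $V(g)=\min_{(a,b)\in\Omega}V(g,a,b)$.

**Theorem 2 (Exact Formulation).** *The following hold for all $P,N,\alpha,\beta$, including empirical distributions.*

*(a) (**Convexity.**) $V(g,a,b)$ is jointly convex in $(g,a,b)$.*

*(b) (**Upper Bound.**) $1-\overline{\mathrm{PAUC}}(g)\le V(g)$ for every bounded $g$.*

*(c) (**Exactness.**) For every scorer $f$,*

$$1-\overline{\mathrm{PAUC}}(f)=\min_{\psi:\mathbb R\to[-1,1]\ \text{nondecreasing}}V(\psi\circ f).$$

*Restricting $\psi$ to step functions with at most $3k$ jumps costs at most $1/(2k^2)$.*

**Step 4: Consistency.** For a class $\mathcal F$, let $\mathcal F^\uparrow$ consist of all $\psi\circ f$ with $f\in\mathcal F$ and $\psi$ bounded and nondecreasing. This is the same model with a monotone output layer. Thm. 2 immediately gives:

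**Corollary 1.** *For every class $\mathcal F$ and every $g\in\mathcal F^\uparrow$,*

$$\sup_{f\in\mathcal F}\overline{\mathrm{PAUC}}(f)-\overline{\mathrm{PAUC}}(g)\ \le\ V(g)-\inf_{\mathcal F^\uparrow}V .$$

The class need not contain an optimal scorer. For any network architecture, a minimizer of $V$ has the best calibrated PAUC that the architecture can achieve. When $\mathcal F$ contains all scorers, consistency also holds without calibration.

**Proposition 1.** *If $\mathrm{PAUC}^*-\overline{\mathrm{PAUC}}(f)\le\epsilon$, then $\mathrm{PAUC}^*-\mathrm{PAUC}(f)\le\epsilon+\sqrt{2\epsilon/\omega}$.*

No fixed loss, such as a weighted cross-entropy, has the linear bound of Cor. 1.

**Proposition 2.** *Let $L(f)=\mathbb E_P\ell_+(f)+\mathbb E_N\ell_-(f)$ with arbitrary $\ell_\pm:\mathbb R\to[0,\infty)$. There is no finite $B$ such that $\mathrm{PAUC}^*-\overline{\mathrm{PAUC}}(f)\le B\,(L(f)-\inf L)$ for all $P,N,f$.*

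### 3.3 Optimizing Other Ranking Metrics

Consider any law of $(x,y)$ with $y\in\{0,1\}$ and $p=\Pr[y=1]>0$. The *gains curve* $G_f(r)$, for $r\in[0,1]$, is the maximum of $\mathbb E[yh(x)]$ over mixtures $h$ of threshold rules of $f$ with $\mathbb Eh=r$. Call a metric *convex* if it has the form

$$\Phi(f)=\sup_{\nu\in\mathcal W}\Big\{\int G_f\,d\nu-J(\nu)\Big\},$$

where $\mathcal W$ is a convex set of finite nonnegative measures on $[0,1]$ and $J$ is convex.

**Theorem 3.** *For a bounded scorer $g$, a measure $\nu\in\mathcal W$ and a function $\tau:[0,1]\to\mathbb R$, define*

$$U(g,\nu,\tau)=J(\nu)+\sup_{q\in[0,1]}\Big\{\mathbb E\big[[g-\tau(q)]_+-yg\big]+q\tau(q)-\int\min(q,r)\,\nu(dr)\Big\}.$$

*Then $U$ is jointly convex, $U(g,\nu,\tau)\ge-\Phi(g)$, and $\inf_{\psi,\nu,\tau}U(\psi\circ f,\nu,\tau)=-\Phi(f)$, where $\psi$ is bounded and nondecreasing.*

Precision at a quantile, $G_f(r)/r$, is a convex metric. So is the best $F_1$ score, $\max_r2G_f(r)/(r+p)$. So is average precision, since integration by parts gives

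$$\frac1p\int_0^1\frac{G_fG_f'}{r}\,dr=\frac p2+\int_0^1\frac{G_f^2}{2pr^2}\,dr=\frac p2+\sup_{\rho\ge0\text{ bounded}}\int_0^1\Big(\rho G_f-\frac p2r^2\rho^2\Big)dr .$$

## 4 Training Algorithm

We draw $n$ independent instances, each positive with probability $\beta/(\alpha+\beta)$, and put $m=\omega n$. On average this uses $m/\alpha$ positives and $m/\beta$ negatives. By a Chernoff bound, a dataset with class sizes $n_\pm$ supplies such a stream for any $m\le\frac12\min\{\alpha n_+,\beta n_-\}$, except with probability $e^{-n_+/6}+e^{-n_-/6}$.

With $\pi(z,y)=[z]_+-yz$, the loss of instance $i$ is

$$F_i(g,a,b,\lambda)=\pi(g(x_i)-t_\lambda,y_i)+\omega Q_\lambda(a,b).$$

Its expectation is $\omega$ times the expression in braces in Eq. (3). That expression is not concave in $\lambda$, so we maintain a distribution over a grid of values of $\lambda$.

**Algorithm 1: One-pass PAUC Maximization**

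1. **Initialize** the scorer $g_1$ and $(a_1,b_1)=(0,0)$. Let $K=\lceil m^{1/4}\rceil$, and let $w_1$ be uniform on $\Lambda=\{0,1/K,\dots,1\}$.
2. **For** $i=1,\dots,n$:
   - Compute $r_{i\lambda}=\mathbb I[g_i(x_i)>t_\lambda(a_i,b_i)]-y_i$ and $r_i=\sum_\lambda w_{i\lambda}r_{i\lambda}$.
   - Obtain $g_{i+1}$ by one model update on the loss $g\mapsto r_i\,g(x_i)$.
   - Obtain $(a_{i+1},b_{i+1})$ by a gradient step of size $m^{-1/2}$ on $\sum_\lambda w_{i\lambda}(\omega Q_\lambda-r_{i\lambda}t_\lambda)$, projected onto $\Omega$.
   - Set $w_{i+1,\lambda}\propto w_{i\lambda}\exp\big(F_i(g_i,a_i,b_i,\lambda)/\sqrt m\big)$.
3. **Return** $\bar g=\frac1n\sum_ig_i$.

Each iteration costs one model update and $O(m^{1/4})$ scalar operations. It uses no pairs and no sorting.

**Assumption 1.** There are $R\ge1$, $\zeta\ge0$ and a class $\mathcal G$ such that all $g_i$ and all $g\in\mathcal G$ are bounded by $R$. Moreover, for every sequence $(x_i,r_i)$ with $|r_i|\le1$ and every $g\in\mathcal G$,

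$$\sum_ir_i\big(g_i(x_i)-g(x_i)\big)\le\Big(\frac R{\sqrt m}+\zeta\Big)\Big(m+\sum_i|r_i|\Big).$$

Projected gradient descent and exponential weights with step size $\eta$ have regret at most $R^2/(2\eta)+\frac\eta2\sum_ir_i^2$ in the settings below [22]. Taking $\eta=R/\sqrt m$ verifies Asm. 1.

- **Linear and kernel models.** Here $\mathcal G=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le R\}$ with $\|\phi\|\le1$ and $\theta_1=0$. We have $\zeta=0$.
- **Dictionaries.** Here $\mathcal G=\mathrm{conv}\{2h-1:h\in\mathcal H\}$ for a finite set $\mathcal H$ of rules containing $0$ and $1$. Exponential weights give $R=\sqrt{2\log|\mathcal H|}$ and $\zeta=0$.
- **Wide networks.** Here $g_\theta(x)=W^{-1/2}\sum_{j\le W}\pm\sigma(\langle\theta_j,x\rangle)$ with $\|x\|,|\sigma'|,|\sigma''|\le1$. The parameter stays within distance $R$ of an initialization with $g_\theta=0$. Linearization errs by at most $\zeta=2R^2/\sqrt W$.

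**Theorem 4.** *Under Asm. 1, with probability at least $1-\delta$,*

$$\overline{\mathrm{PAUC}}(\bar g)\ge1-\inf_{g\in\mathcal G}V(g)-C\epsilon,\qquad\epsilon=\frac{R+\log((K+3)/\delta)}{\sqrt m}+\zeta .$$

*In particular:*

*(a) If $\mathcal G$ contains a minimizer of $V$ over all bounded scorers, then $\overline{\mathrm{PAUC}}(\bar g)\ge\mathrm{PAUC}^*-C\epsilon$.*

*(b) For a dictionary, and with no assumption on $P,N$, we have $\overline{\mathrm{PAUC}}(\bar g)\ge\overline{\mathrm{PAUC}}(f)-C\epsilon$ for every $f$ whose threshold rules lie in $\mathcal H$.*

The proof is in Appendix C. A generic saddle-point analysis would lose a factor $\omega^{-1/2}$. We avoid this by bounding the total update size $\sum_i|r_i|$ by $O(m)$ whenever the bound is needed.

## 5 Generalization Analysis

Given $n_+$ and $n_-$ independent samples from the two classes, put $m=\min\{\alpha n_+,\beta n_-\}$. Let $\hat V$ be the objective for the empirical distributions.

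The *calibrated scorer* $g^\sharp$ is obtained as follows. Choose one threshold rule of $g$ at each vertex of its empirical ROC hull, using $0$ and $1$ at the ends, and add these rules. Then $g^\sharp$ is a nondecreasing step function of $g$, computable after one sort.

**Theorem 5.** *Suppose the threshold rules of $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. Let*

$$\Delta=C\sqrt{\frac{d\log(n_++n_-)+\log(2/\delta)}m}.$$

*With probability at least $1-\delta$, every $g\in\mathcal F^\uparrow$ satisfies $\mathrm{PAUC}(g^\sharp)\ge\overline{\mathrm{PAUC}}(g)-12\Delta$ and*

$$\mathrm{PAUC}(g^\sharp)\ge\sup_{f\in\mathcal F}\overline{\mathrm{PAUC}}(f)-\Big(\hat V(g)-\inf_{\mathcal F^\uparrow}\hat V\Big)-12\Delta .$$

Taking $\mathcal F=\{\bar g\}$ and a fresh sample turns Thm. 4 into a guarantee on the ordinary PAUC of $\bar g^\sharp$. Both theorems are tight up to logarithms.

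**Theorem 6.** *Let $R\ge2$. For every learner, there are $P,N$ on at most $R^2$ orthonormal vectors such that a linear scorer of norm at most $R$ minimizes $V$ over all scorers, and the learner's output $\hat f$ satisfies*

$$\mathbb E\big[\mathrm{PAUC}^*-\overline{\mathrm{PAUC}}(\hat f)\big]\ge c\min\{1,R/\sqrt m\}.$$

The same instances have $d\le R^2$ and $\log_2|\mathcal H|\le R^2$. The proofs are in Appendix D.

**Remark 1.** The bounds in [1, 2] concern the surrogate risk. Thm. 5 concerns the true PAUC. Its dependence on the negatives is $(\beta n_-)^{-1/2}$, compared with $\beta^{-1}n_-^{-1/2}$ in [1].

## 6 Conclusion

Top-$k$ surrogates do not maximize PAUC, even with unlimited data and exact optimization. The true OPAUC and TPAUC nevertheless have an exact convex instance-wise formulation, which can be optimized in one pass at the minimax rate. The formulation is exact for all architectures, but our convergence guarantee needs Asm. 1. Some restriction is to be expected, since exact AUC maximization is NP-hard already over linear scorers [25]. We have not evaluated the method experimentally.

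## Appendix A. Related Work

**Partial AUC Optimization.** Existing methods use structural SVMs [3], instance weighting [4], robust optimization [5], difference-of-convex programs [6] or minimax reformulations [1, 2]. Eban et al. [16] combine Lagrange multipliers with hinge bounds on the error rates. The objectives closest in form to ours are those of [14, 15]. They use the pair of hinges in $\Pi_g$ but, in effect, *minimize* over the threshold, and they are not exact for AUC. To our knowledge, Thm. 2 is new even for the full AUC.

**Consistency.** Square-root regret bounds for AUC are known for strongly proper losses [10] and some pairwise losses [11]. Linear bounds are known for polyhedral surrogates of discrete losses [12]. Cor. 1 is a ranking analogue of the equivalence between hinge loss and 0–1 loss in [13]. A calibration condition for the average top-$k$ classification loss, related to Thm. 1(b), appears in [20]. Omniprediction [26, 28] is another route to competing with a class at all thresholds at once.

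**Techniques.** Viewing local ranking metrics as rank statistics goes back to [17], and writing AUC as an average of threshold errors appears in [27]. Lem. 2 and Thm. 3 rest on the classical duality of majorization, which also underlies stochastic dominance constraints [18] and permutahedron relaxations [19]. Alg. 1 follows the saddle-point scheme of [21], and its analysis adapts the Perceptron mistake bound [23].

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

**(a)** Suppose $\overline{\mathrm{PAUC}}(f)=\mathrm{PAUC}^*$, and let $s$ be the essential infimum of $X^-$.

We first show that $X^->s$ almost surely. Otherwise $f$ has an atom at $s$ under $N$, and no threshold rule has its FPR in some interval $(\tau_0,\beta)$. The ROC hull of $f$ is then affine on that interval. Since $\mathrm{PAUC}^*>0$, we have $\mathrm{ROC}^*>1-\alpha$ near $\beta$. By strict concavity, the hull lies strictly below $\mathrm{ROC}^*$ on a set of positive measure there. This contradicts optimality.

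Next, $N(f>s)\le\beta$ gives $P(f>s)\le\mathrm{ROC}^*(\beta)<1$. The last inequality uses strict concavity and $\beta<1$. Hence $\Pr[X^+\le s]>0$.

Since $s<1$, the scorer $f_z=\max(f,s+z)$ takes values in $[0,1]$ for small $z\ge0$. Quantiles commute with this map, so

$$\mathcal R_\ell(f_z)=\mathbb E\,\ell\big(\max(X^+,s+z)-\max(X^-,s+z)\big).$$

Monotonicity of $\ell$ gives $\mathcal R_\ell(f_0)\le\mathcal R_\ell(f)$. By dominated convergence, the right derivative at $z=0$ is $\Pr[X^+\le s]\,\mathbb E\,\ell'(s-X^-)<0$. Thus $f$ is not a minimizer.

**(b)** On three points, and for small $\kappa>0$, set

$$D=(\kappa,1-2\kappa,\kappa),\quad P=\alpha D+(1-\alpha)(0,0,1),\quad N=\beta D+(1-\beta)(1-2\kappa,\kappa,\kappa).$$

The mean $\mathbb EX^+$ is the minimum of $\mathbb E_{D'}f$ over distributions $D'\le P/\alpha$, so $\mathbb EX^+\le\mathbb E_Df$. Likewise, $\mathbb EX^-$ is the maximum over $D'\le N/\beta$.

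We have $0<D<N/\beta$ at every point. If $f$ is not constant, we can move some mass of $D$ to a higher score, so $\mathbb EX^->\mathbb E_Df$. Jensen's inequality then gives $\mathcal R_\ell(f)\ge\ell(\mathbb EX^+-\mathbb EX^-)>\ell(0)$, whereas constants attain $\ell(0)$.

A constant scorer has the diagonal as its ROC curve, which gives the stated area. As $\kappa\to0$, the optimal curve in the unit square tends to the segment from $(0,1)$ to $(1,0)$. Hence $\mathrm{PAUC}^*\to1/2$. ∎

### B.2 Proof of Lemma 1

Every sequence of threshold rules has a monotone subsequence, whose limit is a threshold rule. Hence $Z_f$ is compact. It contains $(1/\beta,0)$ and $(0,1/\alpha)$, so $e_f$ is well defined and convex. Also $e_f(t)\ge|t|$, with equality at both endpoints.

The function $e_f(t)-t$ is convex, nonnegative and zero at the right endpoint, so it is nonincreasing. Similarly, $e_f(t)+t$ is nondecreasing. Thus $e_f$ is $1$-Lipschitz.

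Consider a point $(u,v)$ of the unit square with balance $t$. If it is coordinatewise at least a point $(u',v')\in Z_f$ of balance $t'$, then

$$u+v\ge u'+v'+|t-t'|\ge e_f(t).$$

Conversely, if $u+v\ge e_f(t)$, then it is coordinatewise at least the point attaining $e_f(t)$. The square is described by $|t|\le u+v\le2-|t|$, and the change of variables to $(t,u+v)$ doubles areas. This proves Eq. (1).

The expression minimized in Eq. (2) equals

$$1-(b-a)+\frac{a^2+b^2}4+\frac12\int_a^be_f\ \ge\ 1-\frac12\int_a^b\big(2-|t|-e_f(t)\big)dt,$$

with equality when $a\le0\le b$. By the Lipschitz property, the last integrand is nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$. The set where it is positive is therefore empty or an interval containing $0$. This proves Eq. (2). ∎

### B.3 Proof of Lemma 2

The case $a=b$ is immediate, so let $a<b$. For integrable functions $u_r,v_r$ of $r\in[a,b]$ and any $t\in[a,b]$,

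$$\int_a^tv_r\,dr+\int_t^bu_r\,dr-\frac{t^2}2=\frac12\int_a^b\Big[u_r+v_r+\operatorname{sgn}(t-r)(v_r-u_r-r)\Big]dr-\frac{a^2+b^2}4 . \tag{4}$$

This follows from $\frac12\int_a^b\operatorname{sgn}(t-r)\,r\,dr=t^2/2-(a^2+b^2)/4$.

**(a)** Let $(u_r,v_r)$ be the rates of the rule $\mathbb I_{g>r}$. The layer-cake formula gives

$$\Pi_g(t)\ge\int_a^tv_r\,dr+\int_t^bu_r\,dr .$$

Let $e'$ be the right derivative of $e=e_g$. By Lem. 1, it is nondecreasing with values in $[-1,1]$. Hence there is a random $T\in[a,b]$ with

$$\Pr[T\le r]=\frac{1+e'(r)}2\qquad(a\le r<b).$$

Then $\mathbb E\operatorname{sgn}(T-r)=-e'(r)$ for almost every $r$. Put $t=T$ in Eq. (4) and take expectations. By the definition and convexity of $e$, the integrand on the right becomes

$$u_r+v_r-e'(r)(v_r-u_r-r)\ \ge\ e(v_r-u_r)-e'(r)(v_r-u_r-r)\ \ge\ e(r).$$

Therefore $\mathbb E[\Pi_g(T)-T^2/2]\ge I_g(a,b)$, and the maximum is at least this mean.

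**(b)** Divide $[a,b]$ into $k$ equal cells, and let $\bar r$ be the midpoint of the cell containing $r$. For each cell, choose a mixture $h_r$ of threshold rules of $f$ whose rates satisfy

$$v_r-u_r=\bar r,\qquad u_r+v_r=e_f(\bar r).$$

By Carathéodory's theorem, three rules per cell suffice. Define

$$g=a+\int_a^bh_r\,dr . \tag{5}$$

Then $g=\psi\circ f$ with $\psi$ as stated. Since $g-t=\int_t^bh_r\,dr-\int_a^t(1-h_r)\,dr$, and both integrals are nonnegative,

$$\Pi_g(t)\le\int_a^tv_r\,dr+\int_t^bu_r\,dr .$$

Now apply Eq. (4). Convexity gives $\int_a^be_f(\bar r)\,dr\le\int_a^be_f(r)\,dr$. The function $\bar r-r$ integrates to zero on each cell, so

$$\frac12\int_a^b\operatorname{sgn}(t-r)(\bar r-r)\,dr=\int_a^t(\bar r-r)\,dr\le\frac{(b-a)^2}{8k^2}\le\frac1{2k^2}.\qquad∎$$

### B.4 Proof of Theorem 2

**(a)** For fixed $\lambda$, the hinges are convex functions of the linear expression $g-t_\lambda$. The quadratic part of $Q_\lambda$ is $(a^2+b^2-t_\lambda^2)/2$. This is a nonnegative quadratic form, hence convex. A maximum of convex functions is convex.

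**(b)** Combine Lem. 2(a) with Eq. (2).

**(c)** Every threshold rule of $\psi\circ f$ is a threshold rule of $f$. Thus (b) gives $V(\psi\circ f)\ge1-\overline{\mathrm{PAUC}}(f)$.

Choose $(a,b)$ attaining Eq. (2). Lem. 2(b) gives step functions $\psi_k$ with

$$V(\psi_k\circ f,a,b)\le1-\overline{\mathrm{PAUC}}(f)+\frac1{2k^2}.$$

By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $\psi$. Dominated convergence, applied for each $\lambda$, shows that $\psi$ attains equality. ∎

### B.5 Proof of Proposition 1

Let $\mu=P/\alpha+N/\beta$, which has mass $1/\omega$, and let $\eta=d(P/\alpha)/d\mu$. Every rule satisfies

$$v-u=\frac1\alpha-\int h\,d\mu,\qquad u+v=\frac1\alpha+\int(1-2\eta)h\,d\mu .$$

Fix $t\in(-1,1)$, and let $e^*$ be the profile of an optimal scorer. By the Neyman–Pearson lemma, there is a level $\eta_0$ such that every rule of balance $t$ has excess error

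$$X(h):=u+v-e^*(t)=2\int\big([\eta_0-\eta]_+h+[\eta-\eta_0]_+(1-h)\big)d\mu .$$

Let $h^\circ$ be the rule of balance $t$ on the ROC curve of $f$, with cutoff $s$. Let $\bar h=\chi\circ f$ attain $e_f(t)$, where $\chi$ is nondecreasing. Put $z=\chi(s)$ and $z'=\min(z,1-z)$.

Monotonicity gives $zh^\circ\le\bar h$ and $(1-z)(1-h^\circ)\le1-\bar h$. Hence $z'X(h^\circ)\le X(\bar h)$.

It also gives $[\bar h-h^\circ]_+\le z$ and $[h^\circ-\bar h]_+\le1-z$. These two functions have equal $\mu$-integrals, so $0\le X(h^\circ)-X(\bar h)\le2z'/\omega$. Combining the two bounds,

$$X(h^\circ)\le X(\bar h)+\sqrt{2X(\bar h)/\omega}.$$

Along the ROC curve, $u+v$ is a $1$-Lipschitz function of the balance, so Eq. (1) holds for that curve too. The two regrets are therefore the averages over $t\in(-1,1)$ of $\min(D,X(h^\circ))$ and $\min(D,X(\bar h))$, where $D=[2-|t|-e^*(t)]_+$. The last display remains valid after truncating both excess errors at $D$. Jensen's inequality finishes the proof. ∎

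### B.6 Proof of Proposition 2

The function $H(s)=\inf_z\{s\ell_+(z)+\frac\beta2\ell_-(z)\}$ is concave, so it is differentiable at some $s\in(\alpha/4,\alpha/2)$. On four points, take

$$P=(1-2s,\ s+\xi,\ s-\xi,\ 0),\qquad N=(0,\ \beta/2,\ \beta/2,\ 1-\beta).$$

Among scorers that tie the two middle points, the infimum of the excess $L$-risk is $2H(s)-H(s+\xi)-H(s-\xi)=o(\xi)$.

All their operating points lie on or above the line through $(0,2s/\alpha)$ and $(1,0)$. The optimal curve contains these two points and also $(1/2,(s-\xi)/\alpha)$. Their PAUC regret is therefore at least $\xi/(2\alpha)$. Let $\xi\to0$. ∎

### B.7 Proof of Theorem 3

Convexity is immediate. We use the standard identities

$$S_g(q):=\min_\tau\{q\tau+\mathbb E[g-\tau]_+\}=\max\{\mathbb E[gh]:0\le h\le1,\ \mathbb Eh=q\},$$

and $S_g(q)=\int_0^\infty\min(q,\Pr[g>s])\,ds$ for $g\ge0$.

The curve $G_g$ is concave with $pr\le G_g(r)\le\min(r,p)$, so its slopes lie in $[0,1]$. Let $T\in[0,1]$ have $\Pr[T>r]$ equal to the right derivative of $G_g$ at $r<1$. Then $\mathbb E\min(T,r)=G_g(r)$ and $\mathbb ET=p$. For $g\ge0$,

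$$\mathbb E\,S_g(T)=\int_0^\infty G_g(\Pr[g>s])\,ds\ge\int_0^\infty\mathbb E[y\,\mathbb I_{g>s}]\,ds=\mathbb E[yg].$$

Adding a constant to $g$ changes both ends equally, so the inequality holds for every bounded $g$. Averaging over $q=T$ gives $U\ge J(\nu)-\int G_g\,d\nu\ge-\Phi(g)$. Moreover, $\Phi(\psi\circ f)\le\Phi(f)$.

For the converse, fix $\nu$ and $k$. Let $h_r$ attain $G_f(\lfloor kr\rfloor/k)$, with one choice for each grid point, and put $g=\int h_r\,\nu(dr)$. This is a bounded nondecreasing function of $f$. It satisfies

$$S_g(q)\le\int\min(q,r)\,\nu(dr),\qquad\mathbb E[yg]\ge\int G_f\,d\nu-\frac{\nu([0,1])}k .$$

Choose $\tau(q)$ attaining $S_g(q)$. Then let $k\to\infty$ and optimize over $\nu$. ∎

## Appendix C. Proof of the Convergence Rate

Fix $g\in\mathcal G$ and $(a,b)\in\Omega$ such that $V^\circ=V(g,a,b)\le\inf_{\mathcal G}V+\epsilon$. By Thm. 2, $V^\circ\ge0$. We may assume $1-V^\circ\ge28\epsilon$, since otherwise the claim is trivial. In particular, $\epsilon\le1/28$. Write

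$$\gamma=\frac{b-a}2,\quad s=\frac{a+b}2,\quad M=\frac1m\sum_i|r_i|,\quad A=\frac1m\sum_{i,\lambda}w_{i\lambda}F_i(g_i,a_i,b_i,\lambda).$$

Taking $\lambda=0$ and $\lambda=1$ in Eq. (3) shows that $\Pi_g(a)+b^2/2$ and $\Pi_g(b)+a^2/2$ are both at most $2\gamma-(1-V^\circ)$. Therefore

$$2\gamma\ge1-V^\circ\ge28\epsilon,\qquad\Pi_g(a)+\Pi_g(b)+s^2\le4\gamma . \tag{6}$$

**Step 1: Concentration.** Let $X_i\in[0,4R]$ be adapted, with conditional means $\mu_i$. Put $\kappa=m^{-1/2}$, so that $4R\kappa\le4\epsilon\le1$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E[e^{\pm\kappa X_i}\mid\text{past}]\le\exp(\pm\kappa\mu_i+4\epsilon\kappa\mu_i).$$

By Markov's inequality, for each sign and with probability at least $1-\delta/(K+3)$,

$$\pm\frac1m\sum_i(X_i-\mu_i)\le\frac{4\epsilon}m\sum_i\mu_i+\epsilon . \tag{7}$$

Since $Q_\lambda\in[-1/2,2]$ and $\omega\le1/2$, we have $F_i+\omega/2\in[0,4R]$. We apply Eq. (7) to $K+3$ sequences:

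- with the plus sign, to $\sum_\lambda w_{i\lambda}F_i(g,a,b,\lambda)+\omega/2$;
- with the plus sign, to $Y_i=\pi(g(x_i)-a,y_i)+\pi(g(x_i)-b,y_i)$;
- with the minus sign, to $F_i(g_i,a_i,b_i,\lambda)+\omega/2$ for each $\lambda\in\Lambda$.

All these events hold together with probability at least $1-\delta$, and we assume that they do.

**Step 2: Primal Regret.** The function used to update $(a_i,b_i)$ is convex. Its gradient has norm at most $|r_i|+3\omega$, hence squared norm at most $2|r_i|+9\omega$. Every point of $\Omega$ is within $\sqrt2$ of the origin. The regret of this update is therefore at most

$$\sqrt m+\frac{2mM+9m}{2\sqrt m}\le6\sqrt m\,(1+M).$$

We add the bound in Asm. 1 and use $\pi(z,y_i)=r_{i\lambda}z$ at $z=g_i(x_i)-t_\lambda(a_i,b_i)$. For every $(a',b')\in\Omega$, this gives

$$A\le\frac1m\sum_{i,\lambda}w_{i\lambda}\Big[r_{i\lambda}\big(g(x_i)-t_\lambda(a',b')\big)+\omega Q_\lambda(a',b')\Big]+7\epsilon(1+M). \tag{8}$$

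Take $(a',b')=(a,b)$. We have $r_{i\lambda}z\le\pi(z,y_i)$ for every $z$, so the first event of Step 1 gives

$$A\le V^\circ+7\epsilon+7\epsilon(1+M). \tag{9}$$

**Step 3: Bounding the Updates.** Now take $(a',b')=(s,s)$ in Eq. (8). Then $t_\lambda=s$ and $Q_\lambda=1+s^2/2$. For a negative instance, $r_i\in[0,1]$ and $g-s=(g-a)-\gamma$. For a positive instance, $r_i\in[-1,0]$ and $s-g=(b-g)-\gamma$. In both cases,

$$r_i(g(x_i)-s)\le Y_i-\gamma|r_i| .$$

The second event and Eq. (6) give $\frac1m\sum_iY_i+s^2/2\le8\gamma+\epsilon$. Hence

$$\gamma M\le1-A+8\gamma+\epsilon+7\epsilon(1+M).$$

If $A\ge V^\circ$, then $1-A\le2\gamma$. Since $\epsilon\le\gamma/14$, it follows that $M\le22$, and Eq. (9) yields

$$A\le V^\circ+168\epsilon . \tag{10}$$

If $A<V^\circ$, then Eq. (10) holds trivially.

**Step 4: Dual Regret.** Write $\tilde F_{i\lambda}=F_i(g_i,a_i,b_i,\lambda)+\omega/2$. This shift does not change the weights. For each $\lambda\in\Lambda$, telescoping the normalizing constants gives

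$$\kappa\sum_i\tilde F_{i\lambda}-\log(K+1)\le\sum_i\log\sum_{\lambda'}w_{i\lambda'}e^{\kappa\tilde F_{i\lambda'}}\le\kappa(1+4\epsilon)\,m\,(A+\tfrac12).$$

Let $V_\lambda$ be the expression in braces in Eq. (3). The third family of events gives

$$(1-4\epsilon)\Big(\frac1n\sum_iV_\lambda(g_i,a_i,b_i)+\frac12\Big)\le(1+4\epsilon)\Big(A+\frac12\Big)+2\epsilon .$$

By Eq. (10) and convexity, the averaged iterates satisfy $V_\lambda(\bar g,\bar a,\bar b)\le V^\circ+O(\epsilon)$ for all $\lambda\in\Lambda$.

Between adjacent grid thresholds, $\Pi_{\bar g}$ lies below its chord. The term $-t^2/2$ exceeds its chord by at most $1/(2K^2)\le\epsilon$. Thus $V(\bar g)\le V^\circ+O(\epsilon)$, and Thm. 2(b) proves the main claim.

Part (a) follows from Thm. 2(c). For part (b), extend $h_r$ in Eq. (5) by $1$ for $r<a$ and by $0$ for $r>b$. The scorer in Eq. (5) then equals $\frac12\int_{-1}^1(2h_r-1)\,dr$, which lies in $\mathcal G$. Hence $\inf_{\mathcal G}V\le1-\overline{\mathrm{PAUC}}(f)$. ∎

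## Appendix D. Proofs of the Generalization Bounds

### D.1 Proof of Theorem 5

We use the relative VC inequality [24, Thm. 5.1]. For $n$ samples and a class of VC dimension $d$, with probability at least $1-\delta$, every set $S$ in the class satisfies

$$|\hat P(S)-P(S)|\le C'\big(\sqrt{P(S)D/n}+D/n\big),\qquad D=d\log(2n)+\log(2/\delta).$$

We may assume $\Delta\le1/2$. Applying the inequality to both classes shows that all threshold rules of $\mathcal F$ satisfy

$$|\hat u-u|\le\Delta(1+u),\qquad|\hat v-v|\le\Delta(1+v).$$

These inequalities extend to mixtures of rules. If $u\le1$, they give $\hat u\le u+2\Delta$. If $\hat u\le1$, they give $u\le3$ and then $u\le\hat u+4\Delta$. The same holds for $v$.

Translating a subset of the unit square by $(z,z)$ moves area at most $2z$ outside the square. So the empirical hull area of any scorer in $\mathcal F\cup\mathcal F^\uparrow$ is at least its population hull area minus $4\Delta$.

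Each point of the empirical ROC hull of $g$ is a mixture of two adjacent vertex rules. That mixture is a rule on the ROC curve of $g^\sharp$. So $\mathrm{PAUC}(g^\sharp)$ is at least the empirical hull area of $g$ minus $8\Delta$.

These two facts give the first claim. Combining them with Cor. 1 for the empirical distributions gives the second. ∎

### D.2 Proof of Theorem 6

By exchanging the classes, we may assume $m=\alpha n_+$. Let $k=\lfloor R^2/2\rfloor-1$, so that $k\ge R^2/6$. Take orthonormal points $x_\top$, $x_\bot$ and $x_j^\pm$ for $j\le k$. Set $\xi=\min\{1/2,\sqrt{k/(8m)}\}$. For $\sigma\in\{\pm1\}^k$, define

$$P(x_\top)=1-\alpha,\quad P(x_j^\pm)=\frac{\alpha(1\pm\sigma_j\xi)}{2k},\quad N(x_\bot)=1-\beta,\quad N(x_j^\pm)=\frac\beta{2k}.$$

By Thm. 2, $V$ has a minimizer with values in $[-1,1]$. On these points it is linear, with norm at most $\sqrt{2k+2}\le R$.

For a scorer $f$, let $\rho$ be the fraction of indices $j$ with $\sigma_j(f(x_j^+)-f(x_j^-))\le0$. Every threshold rule $h$ of $f$ satisfies

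$$u+v\ge1-\frac\xi{2k}\sum_j\sigma_j\big(h(x_j^+)-h(x_j^-)\big)\ge1-\frac\xi2+\frac{\xi\rho}2 .$$

The last quantity is therefore a lower bound on $\min\{e_f(t),2-|t|\}$ for $|t|\le1$.

The optimal profile satisfies $e^*(\pm1)\le1$ and $e^*(-\xi/2)\le1-\xi/2$. By convexity, $e^*(t)\le1-\xi/2+\xi\rho/6$ whenever $|t+\xi/2|\le\rho/4$. Eq. (1) now gives

$$\mathrm{PAUC}^*-\overline{\mathrm{PAUC}}(f)\ge\frac12\cdot\frac\rho2\cdot\frac{\xi\rho}3=\frac{\xi\rho^2}{12}.$$

We finish with Assouad's argument. Flipping one $\sigma_j$ changes the law of the sample by KL divergence

$$\frac{n_+\alpha\xi}k\log\frac{1+\xi}{1-\xi}\le\frac{4m\xi^2}k\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, every learner therefore has $\mathbb E\rho\ge1/4$, and so $\mathbb E\rho^2\ge1/16$. Its expected regret is at least $\xi/192\ge c\min\{1,R/\sqrt m\}$. Some fixed $\sigma$ attains this bound. ∎
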